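# Lucky Teachers: Learning Web-Service Descriptions When Outputs Coincide

Claude

*Autonomous unpublished manuscript*

## Abstract

Two outputs of a web service sometimes turn out to be the same object. This work asks what such coincidences cost a learner when they occur in a *teacher's* traces. Walsh and Littman (2008) state a polynomial mistake bound for their language STRIPS+WS. They treat the order of a service's response as essential, and the point at which the teacher is consulted as immaterial. We show that for sample complexity the reverse is true. If the teacher demonstrates from the initial state, every learner can be forced to make exponentially many mistakes, so the stated bound fails. Even rare, independent coincidences cost about $\sqrt{T}$ mistakes in $T$ episodes, and we give an algorithm with this rate. If the teacher takes over from the learner's current state, a polynomial bound holds without any ordering, and it is tight for deterministic learners even with ordering. However, if one-way functions exist, no polynomial-time learner has a polynomial mistake bound.

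## Introduction

A teacher makes STRIPS preconditions easy to learn. The learner assumes that an action requires every fluent that has held whenever the action succeeded. If this makes it miss a plan, the teacher's trace corrects it. Walsh and Littman (2008) proved that this strategy is exponentially better than learning from raw experience. They carried it over to STRIPS+WS, in which actions create objects named by functions.

They also observed that two functions may happen to return one object, as when a customer's billing and shipping addresses agree. Their algorithm protects the learner from relying on such an accident. We consider the opposite danger: *can a teacher be too lucky to teach?* A merged object has the properties of both outputs, so a trace that uses it does not show which properties were needed. The learner cannot always copy the trace, because its own outputs may differ.

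Our main contributions are positive and negative answers to this question. For $A$ actions, $P$ predicates, $N$ functions per action and constant arities, with predicates of arity at most $n$, the worst-case number of mistakes is as follows.

| Teacher starts from | Coincidences | Mistakes |
|---|---|---|
| initial state | arbitrary | $2^{\Omega(P)}$ (Theorem 1) |
| initial state | random | $\sqrt{APT}$, up to a factor $O(\sqrt{\log T})$ (Theorems 2, 3) |
| current state | arbitrary | $\Theta(APN^n)$, for deterministic agents (Theorems 4, 5) |
| either, with a polynomial-time agent | arbitrary | superpolynomial, given one-way functions (Theorem 6) |

## Learning STRIPS+WS Operators

We first fix the language and the protocol. We then review earlier work and give a small domain in which the existing algorithm never stops making mistakes.

### STRIPS+WS Operators

A *domain* has $A$ actions of arity at most $m$ and $P$ predicates of arity at most $n$, where $m,n\geq1$ are constants. Each action has lists PRE, ADD and DEL of positive fluents over its parameters. ADD may also mention up to $N$ functions of the parameters, which are private to the action. We omit their arguments when these are clear.

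A *call* is an action applied to existing objects. It succeeds if its preconditions hold, and the state is then updated in the usual way. The first time a call succeeds, the environment assigns its functions to new objects, taken from a supply of $N$ names reserved for that call. Repeating the call reuses these values. The call has a *coincidence* if two functions receive the same object, and is *clean* otherwise.

The *response* to a call consists of the added fluents that mention function values. As in Walsh and Littman, functions cannot be nested in themselves: no action may be applied to an object descended from its own outputs. Their *ordering assumption* says that a response always lists its fluents in the same order. All our lower bounds grant this assumption, and neither of our algorithms uses it.

A *position* is a state together with the set of successful calls made so far in the episode and their responses, taken as sets. The nesting rule leaves only finitely many positions in an episode. Function values are chosen afresh in each episode. Our lower bounds use new initial objects each time, so they also apply to functions that are fixed once and for all.

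### STRIPS+WS Learning Problem

The agent knows the predicates, the action names and arities, and $N$. Each episode supplies objects, an initial state $s_0$, and an existentially quantified conjunctive goal.

A *plan* is a rule for choosing calls on the basis of what has been observed. It is *correct* from a position if it reaches the goal without a failed call, whatever values the remaining calls take. The goal is *reachable* if a correct plan exists. Counting lucky successes as reachability would make the answer unpredictable even in a known domain.

The agent makes calls until the goal holds, a call fails, or it declares "no plan".

**Definition 1.** *An episode is a* plan-prediction mistake *(PPM) unless the agent reaches the goal, or declares "no plan" before its first call when the goal is unreachable.*

This is Walsh and Littman's measure, except that we do not charge for successful replanning.

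If the agent does not reach the goal, it may consult a teacher. An *initial-state teacher* returns the trace of a correct plan from $s_0$, or "no plan" if there is none. A *current-state teacher* does the same from the position at which the agent stopped. Both work with the same function values as the agent. As in the original model, a trace shows *grounded* calls, responses and states. In all our lower bounds, the teacher's plans are plain sequences of calls on functional terms.

### Prior Work on Learning from Teachers

Walsh and Littman (2008, Theorem 3) prove a bound of $O(APm^n)$ PPMs for STRIPS, which our results do not affect. Their Theorem 4 states a bound of $O(A(N+Pm^n))$ for STRIPS+WS with either teacher. Its proof sketch needs every wrong "no plan" to produce an informative trace, and this is the step that fails. Walsh, Littman, and Borgida (2012) give polynomial bounds for a different problem, that of learning the dataflow of a task.

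Stern and Juba (2017) and Juba, Le, and Stern (2021) analyze pessimistic learning from sampled traces. The latter also treat calls with repeated arguments. In those models the agent can reproduce any trace that it sees, whereas a coincidence is outside its control.

In stochastic domains, apprenticeship learners match the teacher up to a tolerance (Abbeel & Ng 2005; Walsh et al. 2010; see also Juba & Stern 2022). Theorem 2 adapts that reasoning and balances two kinds of error, as in apple tasting (Helmbold, Littlestone, & Long 2000). Theorem 3 shows that the tolerance cannot be removed, even for a teacher that never fails.

Consulting an expert at the learner's own states is the idea behind DAgger (Ross, Gordon, & Bagnell 2011). Sekhari et al. (2023) prove an exponential benefit for noisy experts, and Viano et al. (2026) study its benefit in value-based imitation. Our teachers are noiseless, and our separation comes entirely from equalities between new objects.

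We borrow three standard tools. These are halving (Littlestone 1988), sharing a bit as a parity (compare Naor & Shamir 1994), and the use of pseudorandom functions to prove hardness of learning (Valiant 1984; Goldreich, Goldwasser, & Micali 1986).

### Example

Let *lookup*(X) add *Billing*($f_1$) and *Shipping*($f_2$). Let *charge*(Y) require *Billing*(Y) and add *Paid*. The first episode asks only for a billing address. In its trace the two addresses differ, so Walsh and Littman's algorithm correctly introduces two functions.

Every later episode has the goal *Paid* and a customer whose addresses agree. The teacher looks up the customer and charges the billing address. That object always satisfies *Shipping*, so *Shipping*(Y) stays in the learned precondition of *charge*. The algorithm never merges functions again, so its model produces no object with both properties. It therefore reports "no plan" forever.

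## Learning with an Initial-State Teacher

A bolder agent would escape the example above. We now show that no agent escapes in general. We consider two ways in which coincidences may arise.

### Case I: Arbitrary Coincidences

For $w\in\{0,1\}^d$, Table 1 defines a domain $\mathrm{LOCK}_w$ with $P=2d+4$, $A=d+2$, $m=N=2$ and $n=1$. Only the precondition of *unlock* depends on $w$.

| Action | PRE | ADD | DEL |
|---|---|---|---|
| issue(X) | Ready | Val₀($f_0$), Val₁($f_1$) | Ready |
| set$_t$(Y), $1\le t\le d$ | Open$_t$ | B$_t$(Y) | Open$_t$ |
| unlock(Y₀,Y₁) | Val₀(Y₀), Val₁(Y₁), B$_t$(Y$_{w_t}$) for all $t$ | Done | |

Table 1: The domain $\mathrm{LOCK}_w$.

**Theorem 1.** *For every randomized agent with an initial-state teacher and every $T\le2^{d-1}$, there is a $w$ for which the agent can be forced to make at least $T/4$ expected PPMs in $T$ episodes of $\mathrm{LOCK}_w$. Every goal is reachable, and each trace contains just one coincidence.*

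*Proof.* Each episode has two new objects, the initial state $\{\mathrm{Ready},\mathrm{Open}_1,\dots,\mathrm{Open}_d\}$, and the goal Done. A fair coin selects one object $o$ on which *issue* has a coincidence. On the other object it is clean. The teacher uses the correct plan
$$\mathrm{issue}(o),\ \mathrm{set}_1(f_{w_1}),\ \dots,\ \mathrm{set}_d(f_{w_d}),\ \mathrm{unlock}(f_0,f_1).$$
Since $f_0(o)=f_1(o)$, its trace does not depend on $w$.

The agent can call *issue* successfully only once. Before that call, *unlock* fails. After a coincidence, only one object satisfies either Val predicate, so the outcome of *unlock* does not depend on $w$. After a clean call, a given *unlock* succeeds for at most one $w$, because each B$_t$ holds of at most one object. We call an attempt of this last kind a *guess*.

Consider the *null process*, in which every guess fails. It does not depend on $w$. Each of its episodes is a PPM with probability at least $1/2$, since the agent must pick an object without knowing the coin. It contains at most $T$ guesses. Given its entire history, a uniform $w$ avoids all of them with probability at least $1-T/2^d\ge1/2$, and then the real process agrees with it. The expected number of PPMs, averaged over $w$, is thus at least $T/4$. □

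### Case II: Random Coincidences

That teacher knew where to find a coincidence. We now take this knowledge away.

We call coincidences *random* if distinct calls draw their values independently, and an action with $r$ functions draws from a known distribution $\nu_r$. We require $\nu_r$ to be invariant under permuting the functions, and to be clean with probability at least $1/2$. Neither the teacher nor whoever chooses the episodes can foresee these draws.

We begin with a positive result. Following Walsh and Littman, a *version* is an action together with a pattern of equalities among its arguments. Its *local fluents* are the at most $Pm^n$ fluents over its distinct arguments. For each version, the agent records two things from successful calls:

1. For each local fluent, and each truth value it has had before a call, its value after that call.
2. A response with the largest number of distinct new objects seen so far.

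A call is *familiar* if its version has been seen and the present value of each local fluent has an entry. A familiar call succeeds, since each false local fluent was false in some earlier success. Its effect on local fluents is also known.

To predict the response to a new call, the agent treats the $r$ new objects of the recorded response as functions and assigns them according to $\nu_r$. By symmetry, this gives the true distribution whenever the recorded response is clean.

**Algorithm 1** WS-ChanceLearn($\eta$)

```
1: for each episode do
2:   Find a plan of familiar calls with the highest predicted
     probability of reaching the goal
3:   if that probability is at least 1 − η then
4:     Execute it, stopping if an unpredicted response occurs
       or the predicted probability falls to 0
5:   else
6:     Declare "no plan" and query the teacher
7:   Record all successful calls that were observed
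```

**Theorem 2.** *With random coincidences and a suitable $\eta$, WS-ChanceLearn makes $O(\sqrt{APm^nT})$ expected PPMs in $T$ episodes.*

*Proof.* Say that *progress* occurs when a local-fluent entry is filled, or when a version acquires its first clean response. This can happen at most $K=O(APm^n)$ times.

Say that a call is *informative* if, relative to the record at the start of the episode, it is unfamiliar or its version has no clean response. The first informative call of line 4 or line 6 yields progress with probability at least $1/2$. Indeed, if its version has a clean response, it fills an entry. Otherwise it cannot repeat an earlier call of the episode, so it is clean with probability at least $1/2$.

Let $\iota_e$ be the probability of an informative call in episode $e$, given the past and the episode's problem. We have shown that $\mathbb E\sum_e\iota_e\le2K$.

Predicted and real dynamics agree until the first informative call. Hence an episode that uses line 4 is a PPM with probability at most $\eta+\iota_e$.

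An episode that uses line 6 is a PPM only if the goal is reachable. In that case, stop the teacher's plan just before its first informative call. The result is a plan of familiar calls whose predicted success probability is $1-\iota_e$. The test in line 3 failed, so $\iota_e>\eta$.

For $\eta\le1$, the probability of a PPM is therefore at most $\eta+\iota_e/\eta$ in both cases. The expected total is at most $\eta T+2K/\eta$. If $T\ge2K$, take $\eta=\sqrt{2K/T}$. Otherwise the trivial bound $T\le\sqrt{2KT}$ suffices. □

One might expect rare coincidences to allow a polynomial bound independent of $T$. In $\mathrm{LOCK}_w$, after all, a single clean trace reveals $w$. To rule this out we need a domain in which *any one* of many possible coincidences hides the whole secret. The domain must also keep a lucky agent from testing the bits of $w$ separately.

Table 2 defines such a domain, with $m=6$, $n=3$ and $N=2$. It uses $k$ calls to *coin* to build the vertices of a $k$-dimensional cube. A bit is entered by marking either all even vertices or all odd vertices. A coincidence collapses one direction of the cube, and the two markings become identical.

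| Action | PRE | ADD | DEL |
|---|---|---|---|
| choose(G) | Ready, Account(G) | Chosen(G) | Ready |
| coin(G,I) | Chosen(G), Index(I) | Opp(I,$f_0$,$f_1$), Opp(I,$f_1$,$f_0$) | |
| pick(I,W,W′,Y,Y′) | Open(I,W,W′), Opp(I,Y,Y′) | Holds(W,Y), Holds(W′,Y′) | Open(I,W,W′) |
| pair$_j$(Y,Z) | | Pair$_j$(Y,Z,$g_j$) | |
| join$_j$(W,W′,W″,Y,Z,U) | Gate$_j$(W,W′,W″), Holds(W,Y), Holds(W′,Z), Pair$_j$(Y,Z,U) | Holds(W″,U) | |
| mark$_p$(W,W′,Y) | At(W), Next$_p$(W,W′), Holds(W,Y) | $p$(Y), At(W′) | |
| unlock(Y₀,Y₁,W) | At(W), End(W), Val₀(Y₀), Val₁(Y₁), B$_t$(Y$_{w_t}$) for all $t$ | Done | |

Table 2: The domain $\mathrm{SHARE}_w$. Here $2\le j\le k$ and $p\in\{\mathrm{Val}_0,\mathrm{Val}_1,\mathrm B_1,\dots,\mathrm B_d\}$.

**Lemma 1.** *Let each call to* coin *have a coincidence independently with probability $\delta\in(0,1/2]$. Let $S\ge256$, let $k$ be the largest integer with $(1-\delta)^k\ge S^{-1/2}$, and let $J\subseteq\{1,\dots,d\}$ satisfy $2^{|J|}\ge\sqrt S$. There are $S$ episodes of $\mathrm{SHARE}_w$, and an initial-state teacher whose plans are drawn independently of all function values, such that:*

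1. *Nothing the agent observes depends on the bits of $w$ outside $J$.*
2. *If the bits in $J$ are uniform and independent of the agent's prior knowledge, it makes at least $\sqrt S/64$ expected PPMs.*

*Proof.* **The episodes.** The goal is Done. The initial state contains Ready, $\lceil\sqrt S\rceil$ objects satisfying Account, and objects $1,\dots,k$ satisfying Index. For each $t\in\{0,\dots,d\}$ it also describes the following objects, called *wires*.

- For each index $i$ there are wires $(t,i,0)$ and $(t,i,1)$, with $\mathrm{Open}(i,(t,i,0),(t,i,1))$.
- For each bit string $x$ of length $1$ to $k$ there is a wire $[t,x]$. For a single bit $b$, the wire $[t,b]$ is $(t,1,b)$. For $|x|=j-1\ge1$, the state contains $\mathrm{Gate}_j([t,x],(t,j,b),[t,xb])$.

List all wires $[t,x]$ with $|x|=k$, omitting those for which $t\in J$ and $x$ has odd parity. Append one more object $z$, with End($z$). The first wire satisfies At. Each listed wire $[t,x]$ is linked to its successor by Next$_p$, where $p=\mathrm{Val}_{\mathrm{parity}(x)}$ if $t=0$ and $p=\mathrm B_t$ otherwise.

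**What a run can do.** Only one account $G$ can be chosen. For $r\in\{0,1\}^k$, write
$$\langle r\rangle=g_k\bigl(\cdots g_2(f_{r_1}(G,1),f_{r_2}(G,2))\cdots,f_{r_k}(G,k)\bigr).$$
Then $\langle r\rangle=\langle r'\rangle$ exactly when $r$ and $r'$ agree at every index whose *coin* call is clean. Call an account *clean* if all $k$ of its *coin* calls are clean. This has probability $q=(1-\delta)^k$, and $S^{-1/2}\le q<2S^{-1/2}$.

For *unlock* to succeed, At($z$) must hold, so every listed wire must have been marked. Each Open fluent can be used once, and each Pair$_j$ is a function of its first two arguments. Thus each wire holds at most one object. The calls to *pick* determine strings $r^0,\dots,r^d$ such that $(t,i,b)$ holds $f_{r^t_i\oplus b}(G,i)$. By induction along the gates, a listed wire $[t,x]$ holds $\langle r^t\oplus x\rangle$. Consequently, once At($z$) holds:

- Val$_b$ holds exactly of the $\langle r\rangle$ for which $r\oplus r^0$ has parity $b$.
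- For $t\in J$, B$_t$ holds exactly of the $\langle r\rangle$ for which $r$ has the parity of $r^t$.
- For $t\notin J$, B$_t$ holds of every $\langle r\rangle$.

If $G$ is not clean, each $\langle r\rangle$ is named by strings of both parities. Every B$_t$ then holds of all these objects, so the outcome of *unlock* does not depend on $w$.

If $G$ is clean, objects satisfying Val₀ and Val₁ have opposite parities. A given *unlock* then succeeds for at most one value of the bits in $J$, regardless of the other bits. We again call such an attempt a guess.

**The teacher.** It chooses an account uniformly. For $t\in J$ it draws $r^t$ uniformly among strings of parity $w_t$, and it sets every other $r^t$ to $0^k$. In a fixed order, it calls the coins, fills every wire and marks the list. It finishes with $\mathrm{unlock}(\langle0^k\rangle,\langle10^{k-1}\rangle,z)$. By the description above, this plan is correct. Part 1 follows.

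Given the account and the function values, the trace depends on each $r^t$ only through its clean coordinates. Any proper subset of the coordinates of a uniform string of fixed parity is uniformly distributed. So, unless the teacher's account is clean, its trace is distributed exactly as if the $r^t$ for $t\in J$ were unconstrained.

**Counting mistakes.** In the null process, these $r^t$ are unconstrained, the teacher's *unlock* is shown as succeeding, and all the agent's guesses fail. This process does not depend on $w$. We couple it with the real process so that they agree until a *leak*, meaning a correct guess or a trace from a clean account.

Put $L=\lfloor\sqrt S/16\rfloor$. Guesses and traces occur in the null process only during PPMs, with at most one of each per PPM. The teacher's account equals the agent's with probability at most $S^{-1/2}$. Otherwise its coins are unseen, and it is clean with probability $q$. The probability of a leak within the first $L$ null PPMs is therefore at most
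$$L\,(S^{-1/2}+q+2^{-|J|})\le4L/\sqrt S\le1/4.$$

The agent chooses its account before seeing any coin. Hence each null episode is a PPM with conditional probability at least $q$. The number of null PPMs thus dominates a binomial variable with mean $\mu=Sq\ge\sqrt S\ge16$. By Chebyshev's inequality, it falls below $\mu/2$ with probability at most $4/\mu\le1/4$, and $\mu/2\ge L$.

The real process therefore has at least $L$ PPMs with probability at least $1/2$. Finally, $L/2\ge\sqrt S/64$. □

Using many independent secrets, we nearly match Theorem 2.

**Theorem 3.** *There is a constant $C$ with the following property. Let $0<\delta\le1/2$, $T\ge256AP$, and $C\delta^{-1}\log T\le P\le A$. With random coincidences of probability at most $\delta$, every randomized agent with an initial-state teacher can be forced to make $\Omega(\sqrt{APT/\log T})$ expected PPMs in $T$ episodes. In particular, for every fixed $\delta$, it can be forced to make $2^{\Omega(P)}$ expected PPMs when $A=P$.*

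*Proof.* Take $d=\lfloor P/4\rfloor$. Replace *unlock* by $\lfloor A/2\rfloor$ copies with independent uniform secrets. Give each copy extra nullary preconditions that spell its index in binary, using two predicates per bit. An initial state can then enable exactly one copy.

Split each secret into $\lfloor d/\lceil\log_2T\rceil\rfloor$ disjoint blocks of length $\lceil\log_2T\rceil$. There are $Q=\Theta(AP/\log T)$ blocks in all. Set $S=\lfloor T/Q\rfloor\ge256$. Since $k=O(\delta^{-1}\log T)$ and $A\le T$, the domain fits within $A$ actions and $P$ predicates when $C$ is large.

For each block in turn, enable its copy and run the $S$ episodes of Lemma 1 with that block as $J$. By part 1, earlier episodes reveal nothing about this block. By part 2, the expected total is at least $Q\sqrt S/64=\Omega(\sqrt{QT})$. Some choice of secrets attains this average. For the last claim, take $\log T=\Theta(\delta P)$. □

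## Learning with a Current-State Teacher

In both lower bounds, the agent is stranded in positions that the teacher seldom or never visits. We now show that asking for help from those positions is enough, even for arbitrary coincidences and unordered responses.

### Learning without the Ordering Assumption

Two difficulties prevent a direct use of halving. A trace shows only one branch of a plan. Also, the agent may have ruined its position before asking, in which case it receives no trace at all. We handle both by voting on single steps and their consequences.

A domain *endorses* a step $(\sigma,\alpha,\sigma')$ if, in that domain, all of the following hold:

1. The call $\alpha$ succeeds at position $\sigma$.
2. The position $\sigma'$ is a possible outcome.
3. The goal is reachable from *every* possible outcome.

The agent keeps a set $V$ of candidate domains. A step is *trusted* if more than half of $V$ endorses it.

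**Algorithm 2** WS-VoteLearn

```
1: V := all domains over the given predicates, actions and functions
2: for each episode do
3:   while the episode has not ended do
4:     if a path of trusted steps leads from here to the goal then
5:       Make the first call of a shortest such path
6:       Remove from V the domains that rule out what happened
7:     else
8:       Declare "no plan" and query the teacher from here
9:       if it returns a trace then
10:        Keep the domains that endorse every step of the trace
11:      else
12:        Keep the domains in which the goal is unreachable from here
```

**Theorem 4.** *With a current-state teacher, WS-VoteLearn ends every episode and makes at most $AP\,(2m^n+(m+N)^n)$ PPMs. This holds for arbitrary coincidences and unordered responses.*

*Proof.* Counting the choices of PRE, DEL and ADD shows that the stated quantity bounds the initial value of $\log_2|V|$. The true domain endorses every step of a correct plan, so it is never removed.

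Suppose an episode never ends. Then $V$ eventually stops changing and, since there are finitely many calls, every further call is a repeat. A repeated call has only one possible outcome in each domain. As line 6 removes nothing, the outcome observed is the one on the chosen trusted path. The length of a shortest trusted path thus decreases at every call, which is impossible.

It remains to show that each PPM at least halves $V$. There are three cases.

*A call fails.* More than half of $V$ predicted success, and line 6 removes those domains.

*The teacher returns a trace.* The trace is a path from the current position to the goal, so one of its steps is not trusted. Line 10 keeps at most half of $V$.

*The teacher returns "no plan".* Since the episode is a PPM, the agent has made a call. Let its last call be $\alpha$, which led to the current position $\sigma'$. When $\alpha$ was chosen, more than half of $V$ held that the goal is reachable from all its outcomes. A domain that survives lines 6 and 12 holds that $\sigma'$ is an outcome from which the goal is unreachable. So that entire majority is removed. □

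### A Matching Lower Bound with Ordering

For constant arities, this bound is $O(APN^n)$, which exceeds the $O(A(N+P))$ stated by Walsh and Littman. The ordering assumption does not close the gap.

**Theorem 5.** *Fix $n\ge1$ and $m=2$. Let $N\ge2$ and $A,P\ge C\log(APN)$, for a sufficiently large constant $C$ depending on $n$. Every deterministic agent can be forced to make $\Omega(APN^n)$ PPMs, even with ordered responses and both teachers.*

*Proof.* Start with $\mathrm{LOCK}_w$ for $d=\lceil\log_2(APN^n)\rceil+1$. Add $\lfloor P/2\rfloor$ predicates of arity $n$. Add also $\lfloor A/2\rfloor$ actions ask$_a$(X), each with precondition Done and functions $f_{a,1},\dots,f_{a,N}$. The action ask$_a$ tags $f_{a,i}$ with the binary code of $(a,i)$, using two unary predicates per bit. These additions fit within $A$ actions and $P$ predicates.

For each new $n$-ary predicate $p$, all $i_1,\dots,i_{n-1}\le N$, and each $j\le\lfloor N/2\rfloor$, a fixed place in the add-list of ask$_a$ contains exactly one of
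$$p(f_{a,i_1},\dots,f_{a,i_{n-1}},f_{a,2j-1}),\qquad p(f_{a,i_1},\dots,f_{a,i_{n-1}},f_{a,2j}).$$
This leaves $Q=\Omega(APN^n)$ independent binary choices, and $Q<2^d$.

We devote one episode to each choice. The initial state is that of Theorem 1. The goal asks for Done and for objects that carry the tags, and satisfy the predicate, of the first alternative. If the list contains that alternative, the goal is reached by opening the lock and calling ask$_a$. Otherwise it is unreachable from every position at which Done is false, since all later calls to the *ask* actions might be clean.

If the agent declares "no plan" at once, we fix the first alternative. The teacher follows the plan just described, and in each call all functions coincide. The ordered response of ask$_a$ is then a fixed sequence of predicates applied to one object. The trace is thus independent of $w$ and of the other choices.

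If the agent makes a call, we fix the second alternative. We make its call to *issue* clean and reject its guess, if it makes one. It never achieves Done, and both teachers truthfully answer "no plan".

Every episode is a PPM, and each excludes at most one value of $w$. Since $Q<2^d$, some domain is consistent with the whole interaction. □

### The Cost of Computation

WS-VoteLearn maintains exponentially many domains. We close by showing that no polynomial-time agent can replace it, even where planning with known schemas is easy.

We use the following result. If one-way functions exist, there are functions $F_w:\{0,1\}^d\to\{0,1\}$, indexed by $w\in\{0,1\}^d$ and computable in polynomial time from $w$ and the input, that are *pseudorandom*. This means that for uniform $w$, no probabilistic polynomial-time oracle algorithm distinguishes $F_w$ from a random function with non-negligible advantage (Goldreich, Goldwasser, & Micali 1986; Håstad et al. 1999).

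An agent is *polynomial-time* if its total computation, including planning, is polynomial in $A$, $P$ and the total size of the problems and traces it has received.

**Theorem 6.** *If one-way functions exist, no randomized polynomial-time agent has a polynomial bound on its expected PPMs, even with ordered responses and both teachers. This holds for $m=n=3$ and $N=2$, on problems that are all solvable in polynomial time given the schemas.*

*Proof.* Take a polynomial-size NAND circuit for $F_w(x)$. Wires $1,\dots,d$ carry $w$, wires $d+1,\dots,2d$ carry $x$, and wire $z$ is the output. Introduce a predicate B$_j$ for every wire $j$, and change $\mathrm{LOCK}_w$ as follows.

- Replace *issue* by two copies issue$_c$, for $c\in\{0,1\}$, each with its own functions. Each also adds Claim($f_c$) and the four fluents Nand($f_b,f_{b'},f_{1-bb'}$), for $b,b'\in\{0,1\}$.
- Add actions load$_{i,b}$(Y), which require In$_{i,b}$ and Val$_b$(Y) and add B$_{d+i}$(Y).
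- For a gate $j$ with inputs $j'$ and $j''$, add gate$_j$(Y,Z,U). It requires B$_{j'}$(Y), B$_{j''}$(Z) and Nand(Y,Z,U), and adds B$_j$(U).
- Give *unlock* a third parameter U and the extra preconditions B$_z$(U) and Claim(U).

Each episode has one new object $o$ and a uniform $x\in\{0,1\}^d$. The initial state contains Ready, every Open$_t$, and every In$_{i,x_i}$. The goal is Done. The call issue$_c(o)$ has a coincidence exactly when $c=F_w(x)$.

Given the schemas, one reads off $w$, calls issue$_{F_w(x)}$, enters $w$, evaluates the circuit and unlocks. This plan is correct and can be found in polynomial time.

We claim that the whole episode, including both teachers, can be simulated from $x$ and the single bit $F_w(x)$. Only the schema of *unlock* involves $w$, and that action fails before an *issue* call. If any set$_t$ has been spent on $o$, then *unlock* always fails and the goal is unreachable. Otherwise there are two cases after an *issue* call.

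If $c=F_w(x)$, there is only one new object $v$. The outcome of *unlock* does not depend on $w$. The teacher finishes by making the remaining calls in a fixed order, with $v$ as every argument. Its trace from $s_0$ has the same form, preceded by issue$_c(o)$.

If $c\ne F_w(x)$, the two outputs differ. For *unlock* to succeed, each B$_t$ with $t\le d$ must hold of $f_{w_t}$, and hence of nothing else. By induction on the gates, B$_z$ can then hold only of $f_{F_w(x)}$. But Claim holds only of $f_c$. So *unlock* always fails, and the current-state teacher answers "no plan". This proves the claim.

It also shows that an episode is a PPM unless the agent's first call is issue$_{F_w(x)}(o)$. Let $T$ be any polynomial in $d$. Given an oracle $F$, simulate $T$ episodes using $F(x)$ in place of $F_w(x)$. Choose an episode uniformly, and accept if its first call was issue$_{F(x)}(o)$.

For a random $F$, this test accepts with probability at most $1/2+T/2^d$, since the first call precedes all feedback about a new $x$. By pseudorandomness, it accepts $F_w$ with probability at most $1/2+o(1)$. For some $w$, the agent therefore makes at least $(1/2-o(1))T$ expected PPMs. As $T$ was an arbitrary polynomial, no polynomial bound holds. □

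## Conclusions

We showed that coincidences among a service's outputs can destroy the polynomial mistake bound that a teacher provides in STRIPS. This happens even when they are rare and the teacher cannot foresee them. A teacher that takes over from the agent's position restores a polynomial bound, while ordered responses do not improve the optimal deterministic rate. If one-way functions exist, neither makes the problem computationally easy.

Three questions remain. Our lower bounds use delete-lists, and we have not determined the rates for services without them. Theorem 5 covers only deterministic agents. Theorem 2 assumes that the distribution of coincidences is known.
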